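# ONE REMAINDER FORMULA GIVES THE INFORMATION ORDER OF SELECTIVE PREFERENCE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does one extra score turn an impossible preference problem into a solvable one? Anonymous (2026) showed that, under a degree-$r$ response logit, $r+1$ scores cannot identify the sign of a utility $\Delta$, while $r+2$ scores give information of order $\Delta^{2r+2}$. We give a shorter proof of the full theorem. The classical mean-value formula for a least-squares error expresses the distance from the matching logit to the nuisance space exactly, for near and remote alternatives alike. Identification, localization, the exponent and the coefficient all follow from this identity. We also show that the least-favorable utility is exactly zero for small gaps, and give short proofs of the accompanying normal-contact theorem and two protocol expansions.

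## 1 INTRODUCTION

When the chance of answering depends on the answer, a change in preference can be imitated by a change in willingness to respond. Anonymous (2026), called *the source* below, determines how good this imitation can be. With a linear response logit it is perfect for binary feedback. Once a scored tie is retained, it leaves a Kullback–Leibler (KL) divergence of order $\Delta^4$. The general statement is the source's Theorem 2 (B). It answers that paper's opening question, and we take it as the main theorem.

This paper has three parts. *First*, we prove that theorem from two elementary lemmas. The source treats exact aliases by Rolle's theorem, nearby alternatives by a Taylor expansion, and remote alternatives by a compactness gap. One identity, equation 9, replaces all three arguments. *Second*, we sharpen the conclusions on the least-favorable utility and the finite-gap profile. *Third*, we reprove the source's Theorem 1 (A) and the two basic expansions in its Theorem 3 (C). The entire main proof, including both lemmas, is Appendix B.

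The ingredients are classical. The mean-value form of a best-approximation error goes back to Bernstein for the uniform norm and to Phillips (1970) for $L^p$ norms. A related formula for orthogonal-polynomial coefficients is due to Cioranescu (see Diekema & Koornwinder, 2012). Nonidentification under nonignorable response is studied by Miao et al. (2016). Rates governed by the first surviving likelihood derivative appear in Rotnitzky et al. (2000), Berchenko (2026), and Yang & Wu (2026). Our contribution is the observation that the exact error formula removes the separate local and global analyses. We know of no earlier proof of the theorem besides the source's. Appendix A records what is borrowed.

## 2 COMPLETE EXPERIMENT AND TWO MEAN-VALUE LEMMAS

Fix scores $y_1<\dots<y_J$ with positive weights $\omega_j$ summing to one. Dropping null labels and merging equal scores changes no likelihood ratio, so $J$ is the source's $J_{\rm eff}$. Let $p_u(j)=\omega_je^{uy_j-\psi(u)}$, where $\psi$ normalizes, and let $\sigma$ be the logistic function. For an intercept $a$ and $q\in\mathbb R^J$, the observed law, with nonresponse $\perp$, is

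$$P_{u,q}(j)=p_u(j)\,\sigma(a+q_j),\qquad P_{u,q}(\perp)=1-\sum_jP_{u,q}(j).\tag{1}$$

A function on $[y_1,y_J]$ also denotes its vector of values at the scores. Let $V_r\subseteq\mathbb R^J$ consist of the polynomials of degree at most $r$, and let $\mathcal Q$ be a compact neighborhood of $0$ in $V_r$.

The model class is $[-u_0,u_0]\times\mathcal Q$. A sequential rule is *$\delta$-correct* if, under every model with $u\ne0$, it stops almost surely and reports the sign of $u$ with probability at least $1-\delta$. For $\Delta>0$, the profiled information is

$$I_0(\Delta)=\min_{-u_0\le u\le0,\ q\in\mathcal Q}D(P_{\Delta,0}\|P_{u,q}).\tag{2}$$

Put $s=r+1$, $\rho=\sigma(a)$ and $\lambda=\rho(1-\rho)^2$. Let $\langle f,g\rangle=\sum_j\omega_jf_jg_j$, with norm $\|\cdot\|$ and orthogonal projection $\Pi$ onto $V_r$. The source's information norm is

$$\|h\|_W^2=\lambda\|h\|^2+\rho^2(1-\rho)\langle h,1\rangle^2.\tag{3}$$

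Among residuals $h=f-q$ with $q\in V_r$, the choice $q=\Pi f$ minimizes the first term and makes the second zero. Hence $\operatorname{dist}_W(f,V_r)=\sqrt\lambda\,\|f-\Pi f\|$. Write $\pi=y^s-\Pi y^s$.

**Lemma 1 (Least-squares remainder).** Let $J\ge r+2$. Then $\|\pi\|>0$, and for every $f\in C^s[y_1,y_J]$ there is $y_*\in[y_1,y_J]$ with

$$\|f-\Pi f\|=\frac{|f^{(s)}(y_*)|}{s!}\,\|\pi\|.\tag{4}$$

**Lemma 2 (Divergence and logit distance).** On any bounded set of $(a,u,f,g)$, there is $c>0$ such that $D(P_{u,f}\|P_{u,g})\ge c\|f-g\|^2$. Uniformly on that set,

$$D(P_{u,f}\|P_{u,g})=\tfrac12\|f-g\|_W^2\,\bigl(1+O(|u|+\|f\|+\|g\|)\bigr).\tag{5}$$

## 3 THE SCORED PHASE DIAGRAM FROM ONE IDENTITY

For $x<-\log\rho$, let $G(x)=\operatorname{logit}(\rho e^x)-a$. Define

$$\beta_k=G^{(k)}(0)/k!,\qquad A=\sqrt\lambda\,\beta_s\|\pi\|,\qquad C=A^2/2.\tag{6}$$

By the observation after equation 3, $A$ and $C$ are the source's $A_{J,r}$ and $C_{J,r}$.

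**Theorem 3 (Phase diagram; the source's Theorem 2).**

(i) Let $J\le r+1$. For all small $\Delta>0$, some model in the class with $u<0$ has law $P_{\Delta,0}$. Thus $I_0(\Delta)=0$, and no rule is $\delta$-correct with $\delta<1/2$.

(ii) Let $J\ge r+2$. Then $P_{u,q}\ne P_{\Delta,0}$ whenever $u\le0<\Delta$ and $q\in V_r$. Moreover $C>0$, and for some $K$ and all small $\Delta$,

$$|I_0(\Delta)-C\Delta^{2s}|\le K\Delta^{2s+1}.\tag{7}$$

Every minimizer has $\Delta-u=O(\Delta)$ and $-u=O(\Delta^2)$. For $\delta<1/2$, the stopping time of any $\delta$-correct rule satisfies

$$\mathbb E_\Delta[\tau]\ge\frac{\operatorname{kl}(1-\delta,\delta)}{C\Delta^{2s}+K\Delta^{2s+1}},\tag{8}$$

where $\operatorname{kl}$ is binary relative entropy.

In both cases, the infimum over $u<0$ also equals $I_0(\Delta)$.

**Proof mechanism.** Put $d=\Delta-u$. The response logit that makes utility $u$ reproduce the true law is $T(y)=G(dy+\psi(u)-\psi(\Delta))$. Whenever it is defined, Lemma 1 gives

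$$\boxed{\ \operatorname{dist}_W(T,V_r)=A\,d^s\,\frac{G^{(s)}(\xi)}{G^{(s)}(0)}\quad\text{for some }|\xi|\le(y_J-y_1)\,d.\ }\tag{9}$$

The last factor is positive, which gives identification. It is bounded below on the class, which forces good alternatives to have $d=O(\Delta)$. For those alternatives it is $1+O(\Delta)$, which gives the coefficient and the remainder.

### 3.1 Least-favorable utility and finite-gap radius

Let $I_\epsilon(\Delta)$ be the profile in equation 2 with $\mathcal Q$ enlarged to $\mathcal Q+\{h:\|h\|_W\le\epsilon\}$. Let $\epsilon_\star$ be the infimum of $\operatorname{dist}_W(T,\mathcal Q)$ over those $u\in[-u_0,0]$ for which $T$ is defined.

**Corollary 4.** Let $J\ge r+2$ and let $\Delta$ be small.

(a) Every minimizer in equation 2 has $u=0$.

(b) We have $\epsilon_\star=A\Delta^s(1+O(\Delta))$ and, uniformly in $\epsilon\ge0$,

$$I_\epsilon(\Delta)=\tfrac12(\epsilon_\star-\epsilon)_+^2\,(1+O(\Delta)).\tag{10}$$

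If $\epsilon>\epsilon_\star$, the enlarged class contains an exact alias with $u<0$.

Part (a) improves the bound $-u=O(\Delta^2)$. Part (b) replaces the additive error in the source's equation 19 by a relative one, so it remains informative up to the critical radius.

## 4 NORMAL CONTACT AND PROTOCOL INFORMATION

Theorem 3 does not depend on this section. We first recall the source's general setting, in which $s\ge1$ is a contact order.

Let $X(\xi)$ be an analytic embedding into the positive unit sphere of square-root laws, restricted to a compact neighborhood of $0$. Let $F(t)$ be an analytic curve on the sphere with $F(0)=X(0)$, and let $X(\xi_t)$ be the point nearest to $F(t)$. Let $\mathsf N_\xi$ be the orthogonal complement of $X(\xi)$ and the range of $DX(\xi)$. Let $U_\xi:\mathsf N_0\to\mathsf N_\xi$ be analytic isometries. Suppose that

$$n_t:=U_{\xi_t}^\top\bigl(F(t)-X(\xi_t)\bigr)=t^sr_s+O(t^{s+1}).$$

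The true laws $P$ and local alternatives $Q$ have probabilities bounded away from zero and satisfy, uniformly,

$$\sqrt P=F(t)+t^sU_{\xi_t}\alpha+O(t^{s+1}),\qquad \sqrt Q=X(\xi)+t^sU_\xi\alpha'+O(t^{s+1}).\tag{11}$$

Here $\xi$ ranges over the chart. The vectors $\alpha,\alpha'$ range over sets within Hausdorff distance $O(t)$ of nonempty compact sets $\mathcal B_{\rm T},\mathcal B_{\rm A}\subset\mathsf N_0$.

**Theorem 5 (Normal contact; the source's Theorem 1).** As $t\downarrow0$,

$$\inf_{P,Q}D(P\|Q)=2t^{2s}\operatorname{dist}^2(r_s,\mathcal B_{\rm A}-\mathcal B_{\rm T})+O(t^{2s+1}).\tag{12}$$

(a) With Hausdorff error $o(1)$ and remainders $o(t^s)$ in equation 11, the error is $o(t^{2s})$.

(b) Adding alternatives whose divergence stays bounded away from zero does not change the expansion.

(c) Suppose the profile at wrong utility $u\le0$ is $c(u)d^{2s}+O(d^{2s+1})$, uniformly for small $d=\Delta-u$, with $c(u)=c(0)+O(|u|)$ and $c(0)>0$. Suppose it is bounded away from zero when $u$ is. Then its infimum over $u$ is $c(0)\Delta^{2s}+O(\Delta^{2s+1})$, and minimizers have $-u=O(\Delta^2)$.

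(d) If all derivatives of $n_t$ vanish at $0$, then $F(t)=X(\xi_t)$ for small $t$. A zero coefficient in equation 12 need not give an alias.

### 4.1 Quadratic law and critical window

Return to the scored model with $r\ge1$. Put $x=y-\langle y,1\rangle$ and $\nu=\|x\|^2$. Finitely many protocols $z$, with intercepts $a_z$, share the nuisance $q\in\mathcal Q$. A subscript $z$ marks a quantity computed at $a_z$. Write $b_z=1/(1-\rho_z)$, and let $D_z$ be the divergence under protocol $z$.

In the *joint class*, validity errors move each protocol's utilities and response logits by $O(\Delta)$. Given these errors, let $T_z$ be the value of $q$ that would make the alternative at $u=0$ match protocol $z$. As in the source, assume that $T_z=\Delta(b_z+v_z)x+O(\Delta^2)$ uniformly, where $v$ ranges over a set within Hausdorff distance $O(\Delta)$ of a compact set $\mathcal U$.

In the *critical class*, $r=1$, $J\ge3$, and there are two intercepts $a\pm\zeta$. The truth is $(\Delta,0)$. An alternative has utilities $u\pm\theta$ and logits $q+h_\pm$, where $u\in[-u_0,0]$, $|\theta|\le\eta$ and $\|h_\pm\|_{W_\pm}\le\gamma$. Write $b_\pm=\bar b\pm b'$ and

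$$\Gamma=\sqrt{\lambda\nu\,(\Delta|b'|-\bar b\eta)_+^2+A^2\Delta^4}.$$

The balanced profile is $I^{\rm bal}=\inf\frac12(D_++D_-)$. The selectable profile is $I^{\rm sel}=\sup_{w\in[0,1]}\inf\{wD_++(1-w)D_-\}$.

**Theorem 6 (The source's equations 25 and 32).** In the joint class at $u=0$, uniformly over probability vectors $w$,

$$\inf\sum_zw_zD_z=\frac{\Delta^2}2\min_{c\in\mathbb R,\,v\in\mathcal U}\sum_zw_z\lambda_z\nu\,(c-b_z-v_z)^2+O(\Delta^3).\tag{13}$$

In the critical class, uniformly for $\zeta=O(\Delta)$ and $\eta,\gamma=O(\Delta^2)$, both $I^{\rm bal}$ and $I^{\rm sel}$ equal

$$\tfrac12(\Gamma-\gamma)_+^2+O(\Delta^5).\tag{14}$$

For equation 14, one alternative fits both protocols equally well to leading order. The triangle inequality shows that no alternative does better on average. No optimization over $w$ is needed.

## 5 WHAT HAS BECOME SIMPLER?

| Step in the main theorem | The source, Appendix C.2 | Here |
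|---|---|---|
| No exact alias | Separate repeated-Rolle argument | Equation 9 |
| Exponent and positive coefficient | Uniform order-$s$ expansion; Vandermonde argument | Equation 9 |
| Remote alternatives | Fiber uniqueness and a compactness gap | Equation 9 with Lemma 2 |
| Passage from KL to logits | Hessian expansion; Pinsker; inverse-Lipschitz bound | Lemma 2, from one termwise formula |
| Strict and closed profiles | Berge's theorem | Continuity at fixed $q$ |

Table 1: The two proofs of Theorem 3.

### 5.1 Scope

Theorem 3 retains every conclusion of the source's Theorem 2 and adds no hypothesis. The proofs of Theorem 5 and equation 13 condense the source's ideas. The proof of equation 14 dispenses with its convexity and set-stability arguments (Lemmas 73 and 76). We do not treat the other assertions of its Theorem 3, such as those on design, deployment references and calibration. Like the source, we give no matching algorithm.

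## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system and has not been independently checked. No proof relies on computation. For the benchmark in the source's Appendix O, equation 6 gives $C=7/1500$. At $\Delta=0.1$ this yields $C\Delta^4\approx4.667\times10^{-7}$, against the source's certified value of about $4.637\times10^{-7}$.

## A ATTRIBUTION AND CLAIM BOUNDARY

| Earlier work | What we take from it |
|---|---|
| The source | Theorems 3, 5 and 6 as statements; the target $T$; positivity of the derivatives of $G$; the mean-zero observation after equation 3; comparison with $u=0$; the normal projection and protocol target expansions |
| Bernstein; Phillips (1970) | The form of Lemma 1 and the idea of proving it by interpolation. These attributions are from memory. We prove the discrete weighted version in full. |
| Hayashida & Sugasawa (2026) | A recent precedent for rescaling the nuisance to the size of the residual, as in Corollary 4(a) |
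| Kaufmann et al. (2016) | The change-of-measure inequality, stated in Appendix B.3 |

Table 2: Borrowed ideas. No lemma of the source is assumed.

## B PROOF OF THE PHASE DIAGRAM

### B.1 Proof of Lemma 1

We first show that $f-\Pi f$ has at least $s$ distinct zeros in $[y_1,y_J]$. Otherwise, let $g$ be the product of the factors $y-z$ over its sign changes $z$, so that $\deg g\le r$. The function $(f-\Pi f)g$ has constant sign and fewer than $J$ zeros. Hence $\langle f-\Pi f,g\rangle\ne0$, contradicting orthogonality.

In particular, the monic degree-$s$ polynomial $\pi$ has $s$ distinct zeros in the interval. Also $\|\pi\|>0$, because $J>s$.

Recall the Lagrange interpolation remainder. Suppose $\chi$ is monic of degree $s$ with $s$ distinct zeros in the interval, and $q$ has degree at most $r$ and agrees with $f$ at those zeros. Then for each $y$ in the interval there is a point $\xi_y$ in it with

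$$f(y)-q(y)=\chi(y)\,f^{(s)}(\xi_y)/s!.\tag{15}$$

By the first paragraph, this applies to $q=\Pi f$ for some $\chi$. Since $\chi\in y^s+V_r$, we have $\|\chi\|\ge\|\pi\|$, and so
$$\|f-\Pi f\|\ge\min|f^{(s)}|\cdot\|\pi\|/s!.$$
Taking instead $\chi=\pi$ and its interpolant $q$ gives
$$\|f-\Pi f\|\le\|f-q\|\le\max|f^{(s)}|\cdot\|\pi\|/s!.$$
The intermediate value theorem finishes the proof. □

### B.2 Proof of Lemma 2

For positive laws $P,Q$, apply Taylor's theorem to $x\log x$ in each cell. The linear terms cancel in the sum, leaving

$$D(P\|Q)=\sum_o\frac{(P(o)-Q(o))^2}{2m_o},\qquad m_o\text{ between }P(o)\text{ and }Q(o).\tag{16}$$

Take $P=P_{u,f}$, $Q=P_{u,g}$ and $h=f-g$. By the mean value theorem,
$$P(j)-Q(j)=k_jh_j,\qquad P(\perp)-Q(\perp)=-\sum_jk_jh_j,$$
where $k_j=p_u(j)\sigma'(a+\theta_j)$ and $\theta_j$ lies between $f_j$ and $g_j$. The $k_j$ are bounded away from zero and $m_j\le1$, which proves the inequality.

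With $\varepsilon=|u|+\|f\|+\|g\|$, we have
$$k_j=\rho(1-\rho)\omega_j+O(\varepsilon),\qquad \frac1{m_j}=\frac1{\rho\omega_j}+O(\varepsilon),\qquad \frac1{m_\perp}=\frac1{1-\rho}+O(\varepsilon).$$
The answered cells therefore contribute half the first term of equation 3, and $\perp$ contributes half the second. The total error is $O(\varepsilon\|h\|^2)$. □

### B.3 Proof of Theorem 3

**The target.** Let $u<\Delta$, $d=\Delta-u$, $L=y_J-y_1$ and $R(y)=dy+\psi(u)-\psi(\Delta)$. Then $p_\Delta(j)=p_u(j)e^{R(y_j)}$. Since $\psi'$ is a mean score, $|R|\le Ld$ on $[y_1,y_J]$.

If $\rho e^{R(y_J)}<1$, then $T=G\circ R$ is defined on the whole interval, and
$$\sigma(a+T)=\rho e^R,\qquad P_{\Delta,0}=P_{u,T}.$$
This holds for all small $d$, and then $T=O(d)$.

**Part (i).** Interpolation gives $V_r=\mathbb R^J$. For $u=-\Delta$ and small $\Delta$, we therefore have $T\in\mathcal Q$. The models $(\Delta,0)$ and $(-\Delta,T)$ have the same law and opposite signs, so $\delta$-correctness requires $2(1-\delta)\le1$.

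**The identity.** Let $J\ge r+2$. The series
$$G(x)=x+\log(1-\rho)+\sum_{k\ge1}(\rho e^x)^k/k$$
shows that every derivative of $G$ of positive order is positive. Thus $C>0$. Since $T^{(s)}=d^s\,G^{(s)}\circ R$, Lemma 1 gives equation 9.

If $P_{u,q}=P_{\Delta,0}$, then $\rho e^{R(y_j)}=\sigma(a+q_j)<1$ for each $j$, so $T$ is defined and equals $q$. Equation 9 shows that $q\notin V_r$.

**Upper bound.** Take $u=0$ and $q=\Pi T=O(\Delta)$, which lies in $\mathcal Q$ for small $\Delta$. Equations 5 and 9 give $I_0(\Delta)\le C\Delta^{2s}(1+O(\Delta))$.

**Lower bound.** Let $(u,q)$ be any minimizer. Its divergence is $O(\Delta^{2s})$, so by equation 16 the two laws differ by $O(\Delta^s)$ in each cell. Dividing by $p_u(j)$, which is bounded away from zero, gives
$$\rho e^{R(y_j)}=\sigma(a+q_j)+O(\Delta^s).$$
Since $q$ is bounded, $T$ is defined and bounded for small $\Delta$. The inequality in Lemma 2 now gives $\|q-T\|=O(\Delta^s)$.

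In equation 9, $\xi$ is bounded below and $G^{(s)}$ is positive and increasing. Hence $d^s=O(\|q-T\|)$, and

$$q-T=O(\Delta^s),\qquad d,\ u,\ T,\ q=O(\Delta).\tag{17}$$

Equations 5 and 9, together with the upper bound, now yield

$$Cd^{2s}(1-O(\Delta))\le I_0(\Delta)\le C\Delta^{2s}(1+O(\Delta)).\tag{18}$$

Since $d\ge\Delta$, this proves equation 7. It also gives $d/\Delta=1+O(\Delta)$, that is, $-u=O(\Delta^2)$.

**Strict alternatives and sample size.** For any $J$ and fixed $q$, the divergence is continuous in $u$. Excluding $u=0$ therefore leaves the infimum unchanged.

Lemma 1 of Kaufmann et al. (2016) gives the following. For independent sampling from positive laws $P$ or $Q$, an almost surely finite stopping time $\tau$, and an event $E\in\mathcal F_\tau$,
$$\mathbb E_P[\tau]\,D(P\|Q)\ge\operatorname{kl}(\mathbb P_P(E),\mathbb P_Q(E)).$$
Take $P=P_{\Delta,0}$, $Q=P_{u,q}$ with $u<0$, and let $E$ be the event of reporting a positive sign. The right side is at least $\operatorname{kl}(1-\delta,\delta)$. Taking the infimum over $Q$ and using equation 7 proves equation 8. □

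## C PROOF OF THE FINITE-GAP COROLLARY

**Remark 7.** The derivation of equation 17 applies to any model with $u<\Delta$, bounded $(a,u,q)$, divergence $O(\Delta^{2s})$, and $\operatorname{dist}_W(q,V_r)=O(\Delta^s)$. The only change is to use $\operatorname{dist}_W(T,V_r)\le\|T-q\|_W+O(\Delta^s)$.

**Part (a).** The function $R/d=y-\int_0^1\psi'(u+td)\,dt$ is smooth in $(\Delta,u)$ near the origin. Taylor's formula gives $T=S+d^sn$, where $S=\sum_{k\le r}\beta_kR^k\in V_r$ and $n$ is smooth in $(\Delta,u)$.

Write $q=S+d^sv$ with $v\in V_r$, so that $q-T=d^s(v-n)$. The divergence is smooth and vanishes to second order at $q=T$. By the integral form of Taylor's formula, it equals $d^{2s}c(\Delta,u,v)$ with $c$ smooth.

At a minimizer, equations 17 and 18 show that $v$ is bounded, $q$ is interior to $\mathcal Q$, and $c\ge C/2$. At fixed $v$, the derivative in $u$ is
$$-d^{2s-1}\bigl(2sc+O(d)\bigr)<0.$$
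If $u<0$, a small increase in $u$ would be feasible and would lower the divergence. Hence $u=0$.

**Part (b).** The choice $u=0$, $q=\Pi T$ gives $\epsilon_\star\le A\Delta^s(1+O(\Delta))$. By equation 9, any $u$ doing at least as well has $d=O(\Delta)$, and hence distance at least $A\Delta^s(1-O(\Delta))$. On this compact range of $u$, the target is continuous, so the infimum is attained.

It follows that $I_\epsilon=0$ for $\epsilon\ge\epsilon_\star$. When $\epsilon>\epsilon_\star$, continuity allows an alias with $u<0$.

For $\epsilon<\epsilon_\star$, the minimum of $\|q-T\|_W$ over the enlarged class is $\epsilon_\star-\epsilon$. It is attained with $u,T,q=O(\Delta)$. A minimizer of the divergence obeys the same bounds by Remark 7, because $I_\epsilon\le I_0$. Applying equation 5 at these two points proves the two directions of equation 10. □

## D PROOFS OF THE CONTACT AND PROTOCOL RESULTS

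### D.1 Proof of Theorem 5

Write $|\cdot|$ for the Euclidean norm, and put $\Theta(\xi,n)=X(\xi)+U_\xi n$. With $m=|n|+|n'|$, we claim that

$$|\Theta(\xi,n)-\Theta(\xi',n')|\ge|n-n'|-O(m^2).\tag{19}$$

This is immediate if the left side exceeds $m$. Otherwise $|X(\xi)-X(\xi')|\le2m$, so $|\xi-\xi'|=O(m)$. Apply the contraction $U_\xi^\top$ to the difference on the left. Since $U_\xi^\top DX(\xi)=0$ and $U_\xi^\top U_{\xi'}=I+O(m)$, the result is $n-n'+O(m^2)$. This proves the claim. When $\xi=\xi'$, the left side is exactly $|n-n'|$.

The residual $E=F(t)-X(\xi_t)$ has no tangent component. Its radial component is $-|E|^2/2$, because both points are unit vectors. Hence $|E|\le2|n_t|$ for small $t$, and $F(t)=\Theta(\xi_t,t^sr_s)+O(t^{s+1})$.

Up to Hausdorff error $O(t^{s+1})$, the two sets of square roots are therefore
$$\{\Theta(\xi_t,t^s(r_s+\alpha)):\alpha\in\mathcal B_{\rm T}\},\qquad\{\Theta(\xi,t^s\alpha'):\xi\text{ in the chart},\ \alpha'\in\mathcal B_{\rm A}\}.$$
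By equation 19 and its equality case, the infimum of $H=|\sqrt P-\sqrt Q|$ is
$$H_\star=t^s\operatorname{dist}(r_s,\mathcal B_{\rm A}-\mathcal B_{\rm T})+O(t^{s+1}).$$

Factoring each difference of squares in equation 16 gives $D\ge H^2/2$ and $D=2H^2+O(H^3)$. Use the first relation when $H\ge2H_\star$ and the second otherwise, and evaluate along a sequence with $H\to H_\star$. This gives $\inf D=2H_\star^2+O(H_\star^3)$, which proves equation 12.

For (a), replace the errors $O(t^{s+1})$ by $o(t^s)$. Part (b) holds because the local infimum tends to zero.

For (c), separation leaves only small $u$. Since $|u|\le d$, the profile there is $c(0)d^{2s}(1+O(d))$. Comparison with $u=0$ gives $d=O(\Delta)$, and then equation 18 with $c(0)$ in place of $C$.

For (d), $n_t$ is analytic by the implicit function theorem. If all its derivatives vanish, then $n_t=0$ and so $E=0$.

For the last assertion, let $P_t=\operatorname{Bernoulli}(\frac12+t)$, with nuisance manifold $\{\sqrt{P_0}\}$ and alternatives $P_{t'}$ for $0\le t'\le t-t^2$. Then $s=1$, $\mathcal B_{\rm T}=\{0\}$ and $\mathcal B_{\rm A}=[0,1]r_1$. The coefficient is zero, yet no alternative equals $P_t$. □

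### D.2 Proof of Theorem 6

**Joint class.** The choice $q=0$ costs $O(\Delta^2)$. By Lemma 2, any choice doing as well has $\sum_zw_z\|q-T_z\|^2=O(\Delta^2)$, and hence $q=O(\Delta)$. For such $q$, equation 5 gives
$$D_z=\tfrac12\|q-\Delta(b_z+v_z)x\|_{W_z}^2+O(\Delta^3).$$
Replace $q$ by its orthogonal projection $c\Delta x$ on $x$. By equation 3, this reduces every squared norm to $\lambda_z\nu\Delta^2(c-b_z-v_z)^2$. The optimal $c$ is bounded, so $c\Delta x\in\mathcal Q$. Replacing the range of $v$ by $\mathcal U$ costs $O(\Delta^3)$. This proves equation 13.

**Critical class.** We have $I^{\rm bal}\le I^{\rm sel}\le\inf\max(D_+,D_-)$, so it suffices to bound the two ends.

Suppose $d=O(\Delta)$. Then $R=dx+O(\Delta^2)$, and replacing $u$ by $u\pm\theta$ turns $R$ into $R\mp\theta x+O(\Delta^3)$. Since $G_\pm'(0)=b_\pm$ and $b'=O(\Delta)$, the two targets are
$$T_\pm=b_\pm(R\mp\theta x)+\beta_2d^2x^2+O(\Delta^3)=v+e_\pm+O(\Delta^3),$$
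where
$$v=\bar bR+\beta_2d^2(x^2-\pi)\in V_1,\qquad e_\pm=\pm(db'-\bar b\theta)x+\beta_2d^2\pi.$$
The vector $\pi$ is $W$-orthogonal to $V_1$. Hence
$$\|e_\pm\|_W^2=\lambda\nu(db'-\bar b\theta)^2+A^2d^4\ge\Gamma^2,$$
with equality at $u=0$ for a suitable $|\theta|\le\eta$.

The $W_\pm$ and $W$ norms differ by a factor $1+O(\Delta)$. Whenever $q+h_\pm-T_\pm=O(\Delta^2)$, equation 5 therefore gives

$$\sqrt{2D_\pm}=\|e_\pm+k-h_\pm\|_W+O(\Delta^3),\qquad k=v-q\in V_1.\tag{20}$$

For the upper bound, take $u=0$, the minimizing $\theta$, and $q=v$. Let $h_\pm$ be the radial projection of $e_\pm$ onto its ball. Both quantities in equation 20 then equal $(\Gamma-\gamma)_++O(\Delta^3)$.

For the lower bound, only alternatives with $D_++D_-=O(\Delta^4)$ matter. Remark 7, applied to each protocol, shows that $d=O(\Delta)$ and that equation 20 holds. Orthogonality gives $\|e_-+k\|_W=\|e_+-k\|_W$. By the triangle inequality,
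$$\|e_++k\|_W+\|e_-+k\|_W\ge2\|e_+\|_W\ge2\Gamma.$$
The average of $\sqrt{2D_+}$ and $\sqrt{2D_-}$ is thus at least $\Gamma-\gamma-O(\Delta^3)$. Convexity of the square and $\Gamma=O(\Delta^2)$ give
$$\tfrac12(D_++D_-)\ge\tfrac12(\Gamma-\gamma)_+^2-O(\Delta^5).$$
This proves equation 14. □
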